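# The Exact Gain from Collaboration in Multi-Agent Fairness Audits

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Vos et al. studied $m$ agents who audit one platform for $m$ independent protected attributes. Their main theorem says that collaboration does not increase the variance of the audit, except under coordinated stratified sampling. We determine the best constant in this inequality for every joint distribution of the attributes and every split of the agents' budgets. We find that *(i)* the constant is the maximum of an explicit index if agents only share their queries, and the mean of that index if they also coordinate, *(ii)* stratified sampling can be coordinated so that every agent's variance is multiplied by $(m+1)/(2m)$, the best universal factor, and *(iii)* forgoing coordination can multiply the worst-case error by about $\sqrt m/8$, and no more at large budgets.

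## 1 Introduction

A regulator who audits a decision-making model usually sees it as a black box and may send it only a limited number of queries. Several protected attributes must be examined, each by its own agent. Every queried individual has a value for every attribute, so a response obtained by one agent is also informative for the others.

De Vos et al. [1] formalized two ways to exploit this. Under *a-posteriori* collaboration, agents sample separately and then pool their responses. Under *a-priori* collaboration, they also choose their queries together. For independent attributes, Theorem 5.1 of [1] states that $\mathrm{Var}_{\rm collab}\le \mathrm{Var}_{\rm no\ collab}$ under uniform, stratified and Neyman sampling. It excludes a-priori stratified sampling, for which equal allocation over all $2^m$ strata can be harmful.

This inequality leaves open whether another way of collaborating would gain more, and it does not cover dependent attributes. We therefore ask: *on a given population, what is the largest gain that collaboration can guarantee for every black box?*

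**Contributions.** None of our guarantees assumes independence.

1. We determine the best constant for both strategies and all sampling quotas (Theorem 5.1). The upper and lower bounds differ by a factor that tends to one as the quotas grow, uniformly in $m$ and in the population.
2. We remove the exception for stratified sampling, with an optimal guarantee that holds for each agent separately (Theorem 5.3).
3. We find the minimax error over all adaptive and possibly biased audits, again up to a factor that tends to one uniformly (Theorem 5.4).
4. We show that the largest price of not coordinating is $(1+o(1))\sqrt m/8$ at large budgets (Theorem 5.5).

**Related Work.** The closest work is [1]. Its follow-up [2] addresses dishonest auditors of a common attribute. Active auditing [3, 4] exploits a hypothesis class for the model, which we do not assume.

Our a-posteriori estimator starts from the balance heuristic of Veach and Guibas [5]. Owen and Zhou [6] showed that, with optimal control variates, sampling from a mixture is no worse than using one component with its share of the sample. This corresponds to the constant $1$ in our question. Gill, Vardi and Wellner [7] give the large-sample theory of pooling for a fixed number of samples.

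The allocation in Theorem 5.4 is the known square-root rule for several objectives; see Nguyen et al. [8]. Our contribution there is the lower bound, uniform in $m$, and the sharp range of the gain. Aronow and Lopatto [9] solve the unbiased minimax problem for a single population total.

The construction in Theorem 5.3 uses the idea of coordinated samples; see Cohen [10]. We also use the Cramér–Rao and van Trees arguments [11] and Hoeffding's decomposition [12]. All the versions we need are proved below.

## 2 Background: Quotas and Weights

Let $X$ have a known law $P$ with finite support $\mathcal S$, and let $Y\in\{0,1\}$. A *query at $x$* returns an independent draw of $Y$ given $X=x$. We write $E_P$ for expectation over $(X,Y)$ and $\mathbb E$ for expectation over an audit. The norm $\|\cdot\|$ is Euclidean.

### 2.1 Quota Sampling

An agent who compares two groups with $R$ queries gives each group a *quota*, draws that many random members of it, and subtracts the two sample means. The three methods analyzed in [1] correspond to three choices of quotas. *Uniform* quotas are proportional to the group sizes, *stratified* quotas are equal, and *Neyman* quotas minimize the variance for the black box at hand.

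### 2.2 Weighted Sampling

Suppose the target is $D=E_P[w(X)Y]$ for a known vector-valued function $w$. Take independent queries $(x_j,Y_j)$ whose expected number at $x$ is $n(x)P(x)$, with $n>0$. For any fixed function $\nu$, called the *centre*, the estimator

$$\hat D=E_P[w\nu]+\sum_j\frac{w(x_j)\,(Y_j-\nu(x_j))}{n(x_j)}\tag{1}$$

is unbiased. Bounding the variance of each term by its second moment gives

$$\mathbb E\|\hat D-D\|^2\le E_P\!\left[\frac{\|w\|^2(Y-\nu)^2}{n}\right].\tag{2}$$

## 3 Problem Statement: Measuring the Gain

**Population and Black Box.** From now on, $X\in\{0,1\}^m$ lists the protected attributes, and the elements of $\mathcal S$ are the *strata*. The law $P$ is arbitrary. It describes the population and not the model, and we assume that the agents know it. The population is large enough for responses to be independent. A black box is thus an arbitrary function $\mu:\mathcal S\to[0,1]$, where $\mu(x)=\Pr(Y=1\mid X=x)$.

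Agent $i$ has two *groups* $(i,b)=\{x:x_i=b\}$, for $b=0,1$. Sums over $G$ run over all $2m$ pairs $(i,b)$, and we write $G_i(x)=(i,x_i)$. Group $G$ has mass $p_G>0$, mean response $\mu_G$, and variance $\sigma_G^2=\mu_G(1-\mu_G)$.

**Fairness Metric.** The demographic parity of attribute $i$ is

$$D_i=\mu_{(i,1)}-\mu_{(i,0)}=E_P[w_iY],\qquad w_i(x)=\frac{2x_i-1}{p_{G_i(x)}}.$$

Note that $E_Pw_i=0$, $E_P|w_i|=2$ and $|w_i|\ge1$.

**Objective.** Each agent has $R$ queries, and the total budget is $B=mR$. The error of an audit is

$$\mathrm{Err}(\mu)=\frac1m\,\mathbb E\|\hat D-D\|^2 .$$

An audit is *unbiased* if $\mathbb E\hat D=D$ for every black box. Its error is then the average variance, which is the criterion of [1].

## 4 Collaborative Audits

### 4.1 Three Strategies

**No Collaboration.** Fix integer quotas $k_G\ge1$ with $k_{(i,0)}+k_{(i,1)}=R$, and set $t_G=k_G/R$. Each agent uses only her own sample, so the error is

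$$V(\mu)=\frac1m\sum_G\frac{\sigma_G^2}{k_G}=\frac1B\sum_G\frac{\sigma_G^2}{t_G}.$$

**A-posteriori Collaboration.** Each query of agent $i$ is a random member of one of her two groups. The estimates may use all $B$ queries and responses.

**A-priori Collaboration.** The $B$ queries may be sent to any strata. Each choice may depend on a random seed and on all earlier responses.

Shared responses must be reweighted. The calculation in [1] counts every shared query that falls in a group as one more uniform draw from that group, and this can fail even under independence. Take independent attributes with $P(X_1=1)=0.5$ and $P(X_2=1)=0.1$, and let $Y=X_1X_2$. Then $D_1=0.1$, but under stratified quotas the difference of pooled means converges to $0.3$. We therefore bound the actual errors of explicit estimators.

**Definition 4.1.** For given $P$ and quotas, $\Gamma_{\rm prior}$ is the infimum of all $\Gamma$ such that some unbiased a-priori audit satisfies

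$$\mathrm{Err}(\mu)\le\Gamma\,V(\mu)\quad\text{for every black box }\mu .$$

The constant $\Gamma_{\rm post}$ is defined in the same way for a-posteriori audits that keep the given quotas.

Agents may ignore one another, so $\Gamma_{\rm prior}\le\Gamma_{\rm post}\le1$.

### 4.2 From Strategies to Error Bounds

For a stratum $x$, writing $G=G_i(x)$, define

$$d_i(x)=\frac{t_G}{p_G},\qquad s_i(x)=\frac1{t_Gp_G},\qquad d=\sum_id_i,\qquad s=\sum_is_i .$$

Here $d_i$ is the density of agent $i$'s queries with respect to $P$, so $E_Pd=m$. The number $s_i(x)$ measures how much noise at $x$ costs her when she works alone. We have $w_i^2=d_is_i$.

**Definition 4.2.** The *sharing index*, its maximum and its mean over the agents' queries are

$$\omega=\frac{\|w\|^2}{d\,s}=\frac{\sum_id_is_i}{(\sum_id_i)(\sum_is_i)},\qquad \omega_{\max}=\max_{x\in\mathcal S}\omega(x),\qquad \bar\omega=\frac{E_P[d\,\omega]}m .$$

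All $d_i$ and $s_i$ are positive, so $\bar\omega\le\omega_{\max}<1$ whenever $m\ge2$.

The ideal centre in (1) is $\mu$, which has up to $2^m$ unknown values. Our upper bounds rest on the fact that a centre built from only $2m$ numbers suffices.

**Lemma 4.3.** *Given numbers $\nu_G$, put $\lambda_i=s_i/s$ and $\nu(x)=\sum_i\lambda_i(x)\nu_{G_i(x)}$. Then*

$$E_P[s\,(Y-\nu)^2]\le\sum_G\frac{\sigma_G^2+(\nu_G-\mu_G)^2}{t_G}.\tag{3}$$

*Moreover, $B\,V(\mu)\le E_P[s\mu]$.*

**Proof.** The $\lambda_i$ sum to one, so convexity gives $s(Y-\nu)^2\le\sum_is_i(Y-\nu_{G_i(X)})^2$. Taking expectations group by group yields (3). For the second claim, use $\sigma_G^2\le\mu_G$ and $\sum_G\mu_G/t_G=E_P[s\mu]$. ∎

All our lower bounds come from the next lemma, which is proved in Appendix A.

**Lemma 4.4.** *Let $\psi:\mathcal S\to[0,\pi/2)$ be positive exactly on a nonempty set $A$. For $\theta\in\mathbb R^m$, define*

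$$v=\mathbf 1_A\frac{w}{\|w\|},\qquad \mu_\theta(x)=\sin^2\!\big(\psi(x)+\langle\theta,v(x)\rangle\big),\qquad J=E_P\big[\|w\|\sin2\psi\big].$$

*Consider an audit whose expected number of queries in $A$ is at most $N$ under every black box.*

*(a) If the audit is unbiased, then $m\,\mathrm{Err}(\mu_0)\ge J^2/(4N)$.*

*(b) Whether or not it is unbiased, for $\tau>0$ and $\theta\sim\mathcal N(0,\tau I_m)$,*

$$m\,\mathbb E_\theta\,\mathrm{Err}(\mu_\theta)\ge\frac{e^{-4\tau}J^2}{4N+m/\tau}.$$

## 5 The Value of Collaboration

We first compare collaboration with separate audits on each black box. We then compare the two strategies by their worst-case errors.

### 5.1 How Much Collaboration Helps

**Theorem 5.1. The best constant is the maximum of the sharing index under a-posteriori collaboration, and its mean under a-priori collaboration.** *For every $m$, every population and all quotas, with $k=\min_Gk_G$,*

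$$\omega_{\max}\le\Gamma_{\rm post}\le\frac{k+1}{k-1}\,\omega_{\max},\qquad\qquad \bar\omega\le\Gamma_{\rm prior}\le\Big(1+\frac6{\sqrt R}\Big)\bar\omega .$$

*The upper bounds require $k\ge2$ and $R\ge16$ respectively. They are achieved by audits that choose all queries before seeing any response.*

*If biased audits are admitted in Definition 4.1, the two constants still converge to $\omega_{\max}$ and $\bar\omega$ as $R\to\infty$ with $P$ and $(t_G)$ fixed.*

We prove the a-priori upper bound and all lower bounds here. The a-posteriori upper bound is proved in Appendix B.

**Proof.** *A-priori upper bound.* Draw $\ell=\lceil\sqrt R/2\rceil$ pilot queries from each group. Let $\nu_G$ be their mean response, and form $\nu$ as in Lemma 4.3. Draw the other $B'=B-2m\ell$ queries independently with density $d\omega/(m\bar\omega)$ with respect to $P$. Apply (1) to these queries, so that

$$n=\frac{B'\|w\|^2}{m\bar\omega\,s}.$$

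Conditionally on the pilot, the estimator is unbiased, and (2) bounds its total squared error by $(m\bar\omega/B')\,E_P[s(Y-\nu)^2]$. Since $\mathbb E(\nu_G-\mu_G)^2=\sigma_G^2/\ell$, averaging (3) over the pilot gives

$$\mathrm{Err}(\mu)\le\frac{\bar\omega}{B'}\Big(1+\frac1\ell\Big)B\,V(\mu)=\frac{1+1/\ell}{1-2\ell/R}\;\bar\omega\,V(\mu).$$

For $R\ge16$ we have $1/\ell\le2/\sqrt R$ and $2\ell/R\le1.5/\sqrt R\le3/8$. The last fraction is therefore at most $1+6/\sqrt R$.

*Lower bounds for unbiased audits.* For a-priori audits, take $A=\mathcal S$. For a-posteriori audits, let $A$ be a single stratum that maximizes $\omega$. Put

$$h=E_P[\mathbf 1_Ad],\qquad Z=E_P\big[\mathbf 1_A\|w\|^2/s\big].$$

In both cases, the expected number of queries in $A$ is at most $Rh$, and the claimed lower bound equals $Z/h$.

Apply Lemma 4.4 with $\psi=\delta\,\mathbf 1_A\|w\|/s$ for small $\delta>0$. Then $J=2\delta Z+O(\delta^3)$. Lemma 4.3 and the inequality $\sin^2z\le z^2$ give

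$$B\,V(\mu_\theta)\le E_P\big[s\,(\psi+\langle\theta,v\rangle)^2\big].\tag{4}$$

At $\theta=0$, the right side equals $\delta^2Z$. If an unbiased audit guarantees the constant $\Gamma$, Lemma 4.4(a) yields

$$\Gamma\delta^2Z\ge B\,\mathrm{Err}(\mu_0)\ge\frac{J^2}{4h}.$$

Letting $\delta\to0$ gives $\Gamma\ge Z/h$.

*Biased audits.* Average (4) over $\theta\sim\mathcal N(0,\tau I_m)$ with $\tau=1/\sqrt R$. By Lemma 4.4(b), any audit that guarantees $\Gamma$ satisfies

$$\Gamma\,\big(\delta^2Z+\tau E_Ps\big)\ge\frac{e^{-4\tau}J^2}{4h+m/\sqrt R}.$$

Let $R\to\infty$ and then $\delta\to0$. The lower limit of the best constant is at least $Z/h$. The upper bounds above then give convergence. ∎

**Corollary 5.2.** *Under uniform quotas, $\omega\equiv1/m$. Under stratified quotas, $\omega=\|w\|^2/\|w\|_1^2$, and*

$$\omega_{\max}\le\max_G\frac1{1+(m-1)p_G},\qquad \bar\omega\le\frac1{2m}\sum_G\frac1{1+(m-1)p_G}.$$

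*If the attributes are also independent, then $\bar\omega\ge\frac1{2m}\sum_G\frac1{1+2(m-1)p_G}$.*

**Proof.** Uniform quotas give $d_i=1$ and $s_i=w_i^2$. Stratified quotas give $d_i=|w_i|/2$ and $s_i=2|w_i|$. In the latter case,

$$\omega\le\max_i\frac{|w_i|}{\|w\|_1},\qquad \bar\omega=\frac1{2m}\sum_iE_P\frac{w_i^2}{\|w\|_1}.$$

The upper bounds follow from $\|w\|_1\ge|w_i|+m-1$ and the identity

$$E_P\frac{w_i^2}{|w_i|+c}=\sum_{b}\frac1{1+c\,p_{(i,b)}}.$$

Under independence, $E_P[\|w\|_1\mid X_i]=|w_i|+2(m-1)$, and Jensen's inequality gives the lower bound. ∎

**Conclusions.** For $m\ge2$ and large enough quotas, collaboration guarantees a constant strictly below one, whatever the dependence between attributes.

The two strategies can differ by a factor of order $m$. Take stratified quotas and independent attributes, of which $m-1$ are balanced and one has a minority of mass $\varepsilon\to0$. Then $\omega_{\max}\to1$, while $2m\bar\omega\to1+\frac{4m-3}{2m-1}<3$.

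The case excluded in [1] also admits a guarantee for each agent that needs no knowledge of $P$.

**Theorem 5.3. Coordinated stratified sampling helps every agent.** *Let $R$ be even and divisible by $m+1$. There is an unbiased a-priori audit in which, for every population and every black box, each agent's variance equals*

$$\frac{m+1}{2m}$$

*times her variance under stratified sampling without collaboration. No unbiased audit guarantees a smaller factor on all populations, even for the average variance and independent attributes.*

**Proof.** Put $\kappa=B/(m+1)$. The agents inspect one common i.i.d. sequence of individuals without querying them. Each agent selects the first $\kappa$ members of each of her groups. Every selected individual is then queried once.

The first $\kappa$ individuals of the sequence are selected by every agent, and each agent selects exactly $\kappa$ others. Hence at most $(m+1)\kappa=B$ queries are made. Each agent holds independent i.i.d. samples of size $\kappa$ from her two groups, in place of samples of size $R/2$. Her variance is multiplied by $R/(2\kappa)=(m+1)/(2m)$.

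For optimality, let $P_\varepsilon$ have independent attributes with $P_\varepsilon(X_i=1)=\varepsilon$, and let $\varepsilon\to0$. Each of the $m+1$ strata $0,e_1,\dots,e_m$ contributes $1+o(1)$ to $2m\bar\omega=E_P[\|w\|^2/\|w\|_1]$. Now apply the bound $\Gamma_{\rm prior}\ge\bar\omega$ of Theorem 5.1. ∎

**Conclusions.** The exception in [1] comes from equal allocation over the $2^m$ strata, and it disappears under a different coordination rule.

Against Neyman quotas, Theorem 5.1 still applies on each population, but no constant below one holds for all populations and budgets. To see this, take $P_\varepsilon$, with $\mu=1/2$ on $A=\{e_1,\dots,e_m\}$ and $\mu=0$ elsewhere. Lemma 4.4(a) applies with $\psi=(\pi/4)\mathbf 1_A$, $N=B$ and $J\to m$. Every unbiased audit thus has error at least $(1-o(1))/(4R)$. Separate agents who spend $R-1$ queries on their minority already achieve $V\to1/(4(R-1))$.

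In particular, the factor $m$ reported for a-priori Neyman sampling in the appendix of [1] does not hold in general for the variance of demographic parity estimates. That derivation uses the variance formula of a population mean, which omits the weights $w$.

### 5.2 How Much Coordination Helps

Let $\mathcal E_{\rm prior}$ and $\mathcal E_{\rm post}$ be the infima of $\sup_\mu\mathrm{Err}(\mu)$ over all audits of each strategy, biased or not. A-posteriori agents may now choose between their two groups in any random or adaptive way. For comparison, separate audits have error $V\ge1/R$ at $\mu\equiv1/2$, whatever their quotas.

**Theorem 5.4. One moment of the population determines the best possible audit.** *Let $W=E_P\|w\|$. For every $m$, $R$ and $P$,*

$$e^{-2/\sqrt R}\,\frac{W^2}{4mB}\le\mathcal E_{\rm prior}\le\frac{W^2}{4mB},\qquad\qquad\mathcal E_{\rm post}\le\frac{(m+\sqrt m)^2}{4mB}.$$

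*Moreover, $2\sqrt m\le W\le m+\sqrt m$, and both ends are sharp for independent attributes.*

**Proof.** Use (1) with $\nu=1/2$ and $n=R\rho$, where $E_P\rho=m$. By (2),

$$\sup_\mu\mathrm{Err}(\mu)\le\frac1{4B}\,E_P\big[\|w\|^2/\rho\big].\tag{5}$$

The choice $\rho=m\|w\|/W$ gives the upper bound on $\mathcal E_{\rm prior}$.

For the lower bound, apply Lemma 4.4(b) with $\psi\equiv\pi/4$, $N=B$ and $4\tau=1/\sqrt R$. This gives

$$\mathcal E_{\rm prior}\ge\frac{e^{-1/\sqrt R}}{1+1/\sqrt R}\cdot\frac{W^2}{4mB}\ge e^{-2/\sqrt R}\,\frac{W^2}{4mB}.$$

Next, put $u_i=|w_i|-1\ge0$ and $u=\sum_iu_i$. Then $E_Pu_i=1$, and the triangle inequality gives

$$\|w\|\le\sqrt m+u.\tag{6}$$

Hence $W\le m+\sqrt m$. Also, $W\ge E_P\|w\|_1/\sqrt m=2\sqrt m$, with equality for balanced attributes. Under $P_\varepsilon$, the stratum $0$ contributes $\sqrt m+o(1)$ to $W$ and each $e_i$ contributes $1+o(1)$. The upper end is therefore sharp too.

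Finally, fix $\alpha\in(0,1)$. For each query, let every agent pick her group $G$ with probability $\alpha p_G+(1-\alpha)(1-p_G)$. This is an a-posteriori audit with

$$\rho=\alpha m+(1-\alpha)u.\tag{7}$$

For $\alpha=1/(1+\sqrt m)$, we get $\rho=m(\sqrt m+u)/(m+\sqrt m)$. By (6), $E_P[\|w\|^2/\rho]\le(m+\sqrt m)^2/m$, and (5) finishes the proof. ∎

**Conclusions.** At large budgets, optimal collaboration divides the worst-case error by a factor between $4m/(1+\sqrt m)^2$ and $m$. The smaller factor needs no coordination, since each agent's sampling rule depends only on her own group sizes and on $m$. On populations between these two extremes, coordination can matter a great deal.

**Theorem 5.5. The price of not coordinating is $\sqrt m/8$.** *Let $m\ge16$ and $\alpha=m^{-1/4}$. For every population and every $R$,*

$$\frac{\mathcal E_{\rm post}}{\mathcal E_{\rm prior}}\le e^{2/\sqrt R}\,\frac{(1+\alpha)^2}{1-\alpha}\cdot\frac{\sqrt m}8 .$$

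*Conversely, some population with independent attributes satisfies*

$$\liminf_{R\to\infty}\frac{\mathcal E_{\rm post}}{\mathcal E_{\rm prior}}\ge\frac{\sqrt m}8-\frac1{16}.$$

**Proof.** *Upper bound.* Use (7) with this $\alpha\le1/2$, and put

$$F=E_P\frac{\|w\|^2}{\rho},\qquad \xi=\frac{(1-\alpha)\|w\|}{\rho},\qquad\eta=\frac{\|w\|_1}{\sqrt m\,\|w\|}.$$

By (6) and $\alpha m\ge\sqrt m$, we have $\xi\le1$. Cauchy–Schwarz gives $\eta\le1$. Since $\rho\ge\alpha(m+u)=\alpha\|w\|_1$, we also have $\xi\eta\le1/(\alpha\sqrt m)=\alpha$.

From $(1-\xi)(1-\eta)\ge0$, it follows that $\xi+\eta\le1+\alpha$. Multiply by $\|w\|$ and take expectations:

$$(1-\alpha)F+2\sqrt m\le(1+\alpha)W.$$

The AM–GM inequality gives $8\sqrt m\,(1-\alpha)F\le(1+\alpha)^2W^2$. By (5) and Theorem 5.4, the ratio of the two errors is at most $e^{2/\sqrt R}\,mF/W^2$. This proves the upper bound.

*Lower bound.* Let $r=\lceil2\sqrt m\rceil$. Take independent attributes with $P(X_i=1)=\varepsilon$ for $i\le r$, and $P(X_i=1)=1/2$ otherwise. Then $\|w\|\le2\sqrt m+\sum_{i\le r}u_i$, so Theorem 5.4 gives

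$$B\,\mathcal E_{\rm prior}\le\frac{(2\sqrt m+r)^2}{4m}.$$

Let $A$ be the set of strata in which exactly one of the first $r$ attributes equals one. By independence, a query of an agent $i>r$ falls in $A$ with probability at most $r\varepsilon$, whichever group she chooses. Every a-posteriori audit therefore makes at most $N=rR(1+m\varepsilon)$ queries in $A$ in expectation.

With $\psi=(\pi/4)\mathbf 1_A$, we have $J\ge r(1-\varepsilon)^r$. Lemma 4.4(b) with $\tau=1/\sqrt R$ yields

$$\liminf_{R\to\infty}B\,\mathcal E_{\rm post}\ge\frac{r(1-\varepsilon)^{2r}}{4(1+m\varepsilon)}.$$

As $\varepsilon\to0$, the quotient of the last two bounds tends to

$$\frac{rm}{(2\sqrt m+r)^2}\ge\frac{\sqrt m}8\Big(1+\frac1{4\sqrt m}\Big)^{-2}>\frac{\sqrt m}8-\frac1{16}.$$

Any sufficiently small $\varepsilon$ proves the claim. ∎

**Conclusions.** In this extremal population, about $2\sqrt m$ agents audit rare minorities that the other agents almost never sample. Coordination lets the others spend part of their budgets on those minorities, and no processing of pooled responses can replace this.

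## 6 Conclusions and Future Work

The inequality of [1] has an optimal constant on every population, and one explicit index determines it. Sharing queries achieves the maximum of the index, and coordinating them achieves its mean. Neither guarantee needs independent attributes or a budget that grows with the number of strata.

Our results are theoretical and assume independent responses. Apart from the audit of Theorem 5.3, our estimators use the joint law of the attributes. Two questions remain open: the cost of estimating that law from unlabelled data, and the exact lower-order terms in Theorem 5.1.

## Appendix A. Proof of Lemma 4.4

Collect all randomness other than the responses in a seed. For an a-posteriori audit, the seed includes, for each query, a stratum drawn in advance from each of the agent's two groups. Given the seed, each stratum $x_j$ is a function of the earlier responses, and $\hat D$ is a function of all responses.

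Given the seed, a response sequence $y\in\{0,1\}^B$ has probability

$$L_\theta(y)=\prod_j\big[y_j\mu_\theta(x_j)+(1-y_j)(1-\mu_\theta(x_j))\big].$$

This is smooth in $\theta$ with bounded gradient. Factors with $x_j\notin A$ do not depend on $\theta$.

At $\theta=0$, and for almost every $\theta$, we have $0<\mu_\theta<1$ on $A$. At such points $\nabla L_\theta=L_\theta M$, where

$$M=\sum_{j:\,x_j\in A}\frac{2\,(y_j-\sin^2\varphi_j)}{\sin\varphi_j\cos\varphi_j}\,v(x_j),\qquad\varphi_j=\psi(x_j)+\langle\theta,v(x_j)\rangle .$$

Conditionally on the past, each term has mean zero and expected squared norm $4$. Under $\mu_\theta$, we therefore have $\mathbb EM=0$ and $\mathbb E\|M\|^2\le4N$. The target $D(\theta)=E_P[w\mu_\theta]$ has divergence

$$\operatorname{div}D(\theta)=E_P\big[\mathbf 1_A\|w\|\sin(2\psi+2\langle\theta,v\rangle)\big].$$

*(a)* Differentiate the identity $\mathbb E\hat D=D(\theta)$ at $\theta=0$ and take the trace. Differentiation under the expectation is allowed for two reasons: $L_\theta$ vanishes wherever $L_0$ does, and elsewhere $L_\theta/L_0$ and its gradient are uniformly bounded near $0$. We obtain $\mathbb E\langle\hat D-D(0),M\rangle=J$. Cauchy–Schwarz gives the claim.

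*(b)* We may assume $\hat D\in[-1,1]^m$, since clipping cannot increase the error. Let $\gamma$ be the density of $\theta$, and put $M'=M-\theta/\tau$. Then $\nabla(\gamma L_\theta)=\gamma L_\theta M'$ almost everywhere. With expectations now including $\theta$, we have $\mathbb E[M\mid\theta]=0$, and hence $\mathbb E\|M'\|^2\le4N+m/\tau$.

For each fixed seed and response sequence, integration by parts gives

$$\int\big\langle\hat D-D(\theta),\nabla(\gamma L_\theta)\big\rangle\,d\theta=\int\operatorname{div}D(\theta)\,\gamma L_\theta\,d\theta .$$

Sum over the responses and average over the seed. On $A$, the variable $\langle\theta,v\rangle$ is $\mathcal N(0,\tau)$, so

$$\mathbb E\langle\hat D-D(\theta),M'\rangle=\mathbb E\operatorname{div}D(\theta)=e^{-2\tau}J .$$

Cauchy–Schwarz finishes the proof. ∎

## Appendix B. The A-posteriori Upper Bound of Theorem 5.1

**Estimator.** Label query $j$ by the group $G(j)$ for which it was drawn. The pairs $(x_j,Y_j)$ are independent, and for every function $f$,

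$$\sum_j\mathbb Ef(x_j,Y_j)=R\,E_P[d\,f].\tag{8}$$

For $G=(i,b)$, define the vectors

$$a_G(x)=\mathbf 1_G(x)\,\frac{\lambda_i(x)\,w(x)}{R\,d(x)},\qquad \tilde a_{G,j}=a_G(x_j)-\mathbb E\,a_G(x_j).$$

They can be computed from $P$ and the queried strata, and $\sum_Ga_G=w/(Rd)$.

Let $\nu_G^{(j)}$ be the mean response of the queries labelled $G$, leaving out query $j$. It averages $k_{G,j}\ge k-1$ responses. The estimator is

$$\hat D=\sum_j\frac{w(x_j)Y_j}{R\,d(x_j)}-\sum_j\sum_G\tilde a_{G,j}\,\nu_G^{(j)} .$$

By (8), the first sum has mean $D$. The second has mean zero, because $\nu_G^{(j)}$ is independent of $x_j$. Hence $\hat D$ is unbiased.

**Decomposition.** Let $\nu$ be the centre of Lemma 4.3 built from the true means $\mu_G$. Up to an additive constant, $\hat D$ equals $T-\sum_{j\ne l}Q_{jl}$, where

$$T=\sum_j\frac{w(x_j)(Y_j-\nu(x_j))}{R\,d(x_j)},\qquad Q_{jl}=\frac{\tilde a_{G(l),j}\,(Y_l-\mu_{G(l)})}{k_{G(l),j}}.$$

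Integrating out either query $j$ or query $l$ sends $Q_{jl}$ to zero. Thus $Q_{jl}$ is orthogonal to $T-\mathbb ET$. It is also orthogonal to $Q_{j'l'}$ unless $\{j,l\}=\{j',l'\}$. Therefore

$$m\,\mathrm{Err}(\mu)\le\mathbb E\|T-\mathbb ET\|^2+2\sum_{j\ne l}\mathbb E\|Q_{jl}\|^2.\tag{9}$$

**Linear Term.** By (2) and (3),

$$\mathbb E\|T-\mathbb ET\|^2\le\frac1R\,E_P\big[\omega\,s\,(Y-\nu)^2\big]\le m\,\omega_{\max}V(\mu).$$

**Quadratic Terms.** For $G=(i,b)$, identity (8) and $\lambda_i\le1$ give

$$\sum_j\mathbb E\|\tilde a_{G,j}\|^2\le R\,E_P\big[d\,\|a_G\|^2\big]=\frac1R\,E_P[\mathbf 1_G\,\lambda_i\,s_i\,\omega]\le\frac{\omega_{\max}}{k_G}.$$

For fixed $j$ and $G$, there are $k_{G,j}$ indices $l\ne j$ with label $G$. Hence

$$\sum_{j\ne l}\mathbb E\|Q_{jl}\|^2=\sum_G\sum_j\frac{\sigma_G^2\,\mathbb E\|\tilde a_{G,j}\|^2}{k_{G,j}}\le\frac{m\,\omega_{\max}V(\mu)}{k-1}.$$

Substituting both bounds into (9) yields $\mathrm{Err}(\mu)\le\frac{k+1}{k-1}\,\omega_{\max}V(\mu)$ for every black box. ∎
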